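# What the Cache Remembers: Exact Unlearning That Also Erases Its State Can Cost Nearly √n Times More

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee et al. (2026) delete records from a ridge model with self-training and obtain exactly the retrained model. Their guarantee covers the published weights. We ask what it costs to extend such a guarantee to the stored state. A mechanism has *leak* $\delta$ if its state is always within total variation $\delta$ of the state that fresh training would create.

We determine the price of a small leak on two explicit families of datasets of size $\Theta(n)$, with labelled points deleted in uniformly random order. In the first family the state has $S$ bits, where $\log^2 n\le S\le\sqrt n/\log^2 n$. The optimal expected number of visits to the unlabelled pool is $n/(S+\delta S^2)$, up to logarithmic factors. In the second family memory is unrestricted, and expected amortised time $\min\{\sqrt n,1/\delta\}$ suffices, up to logarithmic factors. When $\delta$ is zero or a power of $n$, no mechanism with polynomial training time improves this exponent, assuming the randomised Strong Exponential Time Hypothesis (SETH). Finally, for caches that pay only to fetch items, zero leak never costs more than a factor $1+4\sqrt N$ when $N$ points are deleted in random order, and this is tight up to logarithmic factors.

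## 1 Introduction

A service that honours a deletion request keeps two things afterwards: a model, and whatever it has stored to make the next deletion cheap. An auditor or an intruder may see both.

Bhattacharjee et al. (2026) give a deletion rule for a pipeline of fixed features, ridge regression, model selection and self-training. The rule publishes exactly the retrained model. They note, inside a proof, that its stored margins depend on past requests. This dependence can reveal a deleted record in full (Proposition 1). Recomputing the whole state removes the problem, but also the saving. This leaves two questions.

1. Can exactness always be extended from the model to the state at little extra cost?
2. Is there a limit to the extra cost?

**No, even for random requests.** A random deletion order moves the model back and forth, so old work is often useful again. A state that has forgotten its history cannot make full use of this.

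**Yes, for caches.** A cache can keep what it is likely to need in the future, which depends only on the remaining data. Under random requests, this loses at most a square-root factor in the number of fetches.

The lesson is that *two mechanisms can publish identical models, while the faster one owes its speed to remembering the deletions*.

| cost under random order | any state ($\delta=1$) | leak $\delta$ | no leak |
|---|---|---|---|
| total pool visits, $S$ bits of state | $n/S^2$ | $n/(S+\delta S^2)$ | $n/S$ |
| time per deletion | $1$ | $\min\{\sqrt n,1/\delta\}$ | $\sqrt n$ |

*Table 1. Expected costs on our two families, without logarithmic factors. The first row is optimal unconditionally. The exponents in the second are optimal under randomised SETH, for polynomial training time.*

**Contributions.**

1. **A way to prove lower bounds for states that forget** (Lemma 5). If such a mechanism is fast on a random order, it is also fast on an order that steers the model.
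2. **An unconditional trade-off** between memory, leak and pool visits, on datasets with three features (Theorem 2).
3. **A gap between polylogarithmic and nearly $\sqrt n$ time**, under SETH, with three rounds of self-training (Theorem 3).
4. **A matching limit for caches**, for any learning algorithm (Theorem 4).

## 2 Background: what the state must forget, and the models we study

**The pipeline.** We use the pipeline of Bhattacharjee et al. with two classes and one ridge strength. It fits a ridge read-out on a labelled set $L$. In each of $k$ rounds it then labels a pool $U$ with the current model and fits again.

**What counts as forgetting.** Every mechanism in this paper is *exact*: after each request it publishes the retrained weights. Its *state* is everything it keeps between requests, including random bits. It has *leak* $\delta$ if, after any fixed sequence of requests, the state is within total variation $\delta$ of a freshly trained one. Zero leak is weak history independence (Naor & Teague, 2001). It protects against an observer who reads the state once.

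**Why the state matters.** The rule of Bhattacharjee et al. stores a margin for each pool point. When a point is not rechecked, its margin is lowered by an amount common to all such points. The stored numbers therefore still describe the old model.

**Proposition 1 (The stored margins reveal a deleted record; informal).** *Suppose one labelled point is deleted. If the skipped pool points satisfy a spanning condition, one feature is constant, and the deleted point was not fitted perfectly, then the new state determines its features and label.*

## 3 The price of a state that forgets

This section answers the first question. The idea has two steps. Appendix A has the precise statements and Appendix B the proofs.

**Step 1: a state that forgets cannot adapt to the order.** With zero leak, the expected cost of a request depends only on the remaining data and on that request. So two random sequences of requests cost about the same if they look alike at each single step, even if they differ over long stretches. With leak $\delta$ we compare short blocks of requests, and lose a probability of order $\delta$ per block.

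**Step 2: a small bias moves the model quickly.** Consider a *counter*: the number of positive minus negative examples with some feature vector. A random order needs about $n$ requests to move it by $\sqrt n$. An order with a bias of $1/J$ towards one label needs only $n/J$. Cut these requests into $J$ blocks. In each block, the drift and the ordinary noise are both about $\sqrt n/J$, so each block looks random. As long as $J\delta$ is small, the mechanism must follow a model that moves $J$ times faster, at about the same cost per request.

**The result.** It remains to build datasets on which movement is expensive. In both families, all labelled points but one are deleted in uniformly random order.

**Theorem 2 (Pool visits; informal).** *There are datasets with three features such that, for every $k\ge1$ and $\log^2n\le S\le\sqrt n/\log^2n$, the best mechanism with $S$ bits of state and leak $\delta$ reads the pool during $n/(S+\delta S^2)$ requests in expectation, up to logarithmic factors.*

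Here each step of a counter flips one pseudo-label and exposes one bit of the pool. A long journey exposes more bits than the state can hold.

**Theorem 3 (Time; informal).** *There are datasets with $O(\log^2n)$ features such that, for every $k\ge3$, leak $\delta$ is achievable in expected amortised time $\min\{\sqrt n,1/\delta\}$, up to logarithmic factors. Under randomised SETH, with polynomial training time and $\delta$ zero or a power of $n$, the exponent is optimal.*

Here the counters spell out part of an assignment to a Boolean formula, and the pool tests every way to complete it. A random order meets few partial assignments. A steered order can be aimed at a fresh one.

**How to meet the bounds.** For each counter, we store the answers in a window around its value. The windows come from a randomly shifted grid, so they reveal nothing about the past. They are costly to maintain, because a random walk crosses the same grid line many times. We therefore let a counter overshoot the line a little before its window moves. The overshoot is the only source of leak, and its size sets the trade-off.

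**Encryption does not avoid the time bound.** The proof tests a state only by running requests on it and timing them. So the lower bound of Theorem 3 also holds when $\delta$ limits only the advantage of polynomial-size tests.

## 4 How large can the price be?

We now take the second question. Suppose each dataset *needs* some items, such as pool features or the results of expensive computations. A *cache* must hold the items needed now. It pays one unit per fetch, and all other work is free. If history may be kept, the best policy fetches each item when it is first needed.

**Theorem 4 (The limit for caches; informal).** *When $N$ points are deleted in random order, every cache problem has a zero-leak policy whose expected cost is at most $1+4\sqrt N$ times the unrestricted optimum. This factor is optimal up to logarithmic factors.*

The policy holds an item when the probability that it will be needed again exceeds a random threshold. That probability is a bounded supermartingale, so it cannot cross the threshold too often.

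## 5 Related work

**Models and states.** Neel et al. (2021) distinguish forgetting in the output from forgetting in the whole state, and give faster algorithms for the former. Ullah et al. (2021) give exact unlearning for convex problems that includes the state. Lu et al. (2025) study attackers who read what the system has stored. Reddy et al. (2026) use cached distances for exact deletion in clustering, and leave the caches outside their guarantee. We add matching bounds on what a guarantee for the state costs when the learning algorithm is fixed.

**Lower bounds for unlearning.** Ghazi et al. (2023), Cherapanamjeri et al. (2025) and Radić et al. (2026) bound how much must be stored to answer deletion requests. Bhattacharjee et al. do so for a single ridge fit. These bounds follow from what the outputs must be. We add a gap between mechanisms that have the same outputs and the same memory limit.

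**History independence.** Buchbinder & Petrank (2003) prove linear lower bounds for comparison-based heaps and queues, against an observer who sees several snapshots. In list labelling, history independence forces cost $\log^{3/2}n$, while nearly logarithmic cost is possible without it (Bender et al., 2022; 2024). We add a polynomial gap for a single snapshot and random requests, together with its dependence on the leak. We know of no earlier trade-off of this kind.

## 6 Limitations

*Data.* Our families are constructed, with repeated labelled points and features on very different scales. We delete only labelled points, and we run no experiments. *Mechanisms.* The upper bounds of Theorems 2 and 3 are tailored to these families. They do not measure the cost of repairing the margin rule on real features. *Assumptions.* The time lower bound needs SETH. Theorem 4 counts fetches, and ignores the work of computing the probabilities.

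## 7 Conclusion

Exact deletion through self-training can leave a deleted record in the stored state. Preventing this can make random deletions nearly $\sqrt n$ times more expensive, and for caches that is the largest possible loss. A claim of cheap exact deletion should therefore say whether it covers the state.

## Impact Statement

Proposition 1 describes a risk to people whose records were deleted, if someone later reads the stored state. Recomputing the stored margins removes this particular leak. None of our guarantees protects against an observer who saw the model before the deletion.

## A Formal statements

### A.1 Notation and the pipeline

Fix positive rationals $\lambda$ and $w$. Throughout, $n=2^q$ is sufficiently large, and $1/\delta=\infty$ when $\delta=0$. Labels are $\pm1$, and $G_L,G_U$ are the sums of $\phi\phi^\top$ over $L$ and $U$. Put

$$b(y)=\sum_{z\in L}y_z\phi_z+w\sum_{u\in U}y_u\phi_u,\qquad \bar A=G_L+wG_U+\lambda I,$$

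where the argument $y$ lists the pool labels. The difference $\beta_r$ of the two columns of the round-$r$ weights $W_r$ satisfies

$$\beta_0=(G_L+\lambda I)^{-1}b(0),\qquad \hat y^{(r)}_u=\operatorname{sign}\langle\phi_u,\beta_{r-1}\rangle,\qquad \beta_r=\bar A^{-1}b(\hat y^{(r)}).$$

Ties are broken in a fixed way. For $r\ge1$ the sum of the columns is $\bar A^{-1}(\sum_L\phi_z+w\sum_U\phi_u)$, which does not involve pseudo-labels.

A mechanism has two randomised procedures. *Train* maps a dataset to a state. *Delete* receives the state and one labelled point, uses fresh coins, updates the state, and publishes $W_k$ for the remaining data as reduced fractions. It has leak $\delta$ on a family if, for every starting dataset $D$ in the family and every fixed request sequence deleting a set $F$, the final state is within total variation $\delta$ of $\mathrm{Train}(D\setminus F)$.

### A.2 The two families

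Given $a\ge1$, let $m=\lfloor n/(2a)\rfloor$ and $N=2am$. Put $\eta=n^{-13}$ and $\tau=1/(4n^6)$.

**Labelled points.** For each $i\le a$, a *full* dataset has $m$ positive and $m$ negative points with feature $\eta e_i$. These $N$ points are *ordinary*. One more positive point, with feature $\eta e_{a+1}$, is never deleted. The counter $X_i$ is the sum of the labels of the remaining points with feature $\eta e_i$.

Each family consists of its full datasets and all datasets obtained from them by deleting ordinary points. The *random order* starts from a full dataset and deletes its ordinary points in uniformly random order. Cost bounds refer to the worst full dataset.

**Pool points.** The pool encodes a circuit of depth at most three. The coordinates are split into blocks $0,1,\dots$, and block $0$ carries $x_0=(X_1,\dots,X_a,1)$. A gate $g$ in layer $l$ has an integer *read* vector $\alpha_g$ in block $l-1$ and an integer *write* vector $\psi_g$ in block $l$. The circuit computes

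$$y_g=\operatorname{sign}\langle\alpha_g,x_{l-1}\rangle,\qquad x_l=\sum_{g\text{ in layer }l}y_g\psi_g .$$

We call $\langle\alpha_g,x_{l-1}\rangle$ the gate's *score*. Its pool point is $\phi_g=(\eta/w)\tau^l(\alpha_g+\psi_g)$.

**The line family.** Take $a=1$ and any signs $o_j\in\{\pm1\}$, for $-m<j\le m$. There is one layer. Gate $j$ has score $2X_1-2j+1$ and writes $o_j$ in a single output coordinate. So $d=3$ and $|U|=N=n$.

**The formula family.** Take $a=q^2$, and let $\omega$ be the largest odd integer at most $\sqrt n/q^4$. The *cell* of an integer $X$ is the integer nearest to $X/\omega$. Let $\kappa(X)\in\{0,1\}$ be the parity of the cell. The *boundaries* are the odd multiples of $\omega/2$, and the *key* is $\kappa=(\kappa(X_i))_{i\le a}$.

Take any CNF formula $\Phi(\kappa,\gamma)$ with $\gamma\in\{0,1\}^q$ and at most $a$ clauses. Layers 1 and 2 each have a constant gate, which copies the constant coordinate into the next block. The other gates are as follows.

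1. For each $i$, and each $j\in(-m,m]$ with $\kappa(j)\ne\kappa(j-1)$, a gate has score $2X_i-2j+1$ and writes $\kappa(j)-\kappa(j-1)$ in coordinate $i$. These terms sum to $2\kappa(X_i)-\kappa(m)-\kappa(-m)$. The constant gate also writes $\kappa(m)+\kappa(-m)$ there, so $x_1=(2\kappa,1)$.
2. For each clause $c$, a gate has score $2(\text{number of true }\kappa\text{-literals in }c)-1$. It writes $1$ in its own coordinate, which then holds its output $y_c$.
3. For each $\gamma$, a gate has score $1+\sum_c(y_c-1)$, summed over the clauses with no true $\gamma$-literal. It writes $1$ in a common coordinate.

Thus

$$x_3=2\,\#\{\gamma:\Phi(\kappa,\gamma)\text{ is true}\}-n. \tag{1}$$

Here $d\le3q^2+4$ and $|U|\le2n$.

In both families every score is odd, every feature entry has $O(q)$ bits, and

$$N+1+\sum_g(\|\alpha_g\|_1+\|\psi_g\|_1)\le n^3. \tag{2}$$

### A.3 The results

**Proposition 1.** *After training, delete one labelled point $z$ by the per-point rule of Bhattacharjee et al. This rule replaces each skipped first-round margin $|\langle\beta_0,\phi_u\rangle|/\|\phi_u\|$ by that value minus $\sqrt2\|W_0'-W_0\|$. Call $u$ stale if its stored value differs from its margin under the new weights $W_0'$. Suppose the vectors $\hat y_u^{(1)}\phi_u/\|\phi_u\|$ of the stale points affinely span $\mathbb R^d$, one feature is identically $1$, and $\langle\phi_z,\beta_0\rangle\ne y_z$. Then the new state determines $(\phi_z,y_z)$.*

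For the next theorem the state is a string of $S$ bits, and the pool lies in a read-only store. Training and computation are free. A *visit* is a request during which the mechanism reads any part of the store.

**Theorem 2.** *Let $k\ge1$, $0\le\delta\le1$ and $q^2\le S\le\sqrt n/q^2$. On the line family, the least expected number of visits under the random order, among exact mechanisms with leak $\delta$, lies between*

$$\Omega\!\left(\frac{n}{q^2(S+\delta S^2)}\right)\quad\text{and}\quad O\!\left(\frac{qn}{S+\delta S^2}\right).$$

Time is measured on a RAM with $O(q)$-bit words. *Amortised time* is the expected total time of the random order, divided by $N$.

Randomised SETH says that there is no $\varepsilon'>0$ for which CNF satisfiability on $v$ variables has, for every fixed clause width, a bounded-error algorithm with time $O(2^{(1-\varepsilon')v})$ (Impagliazzo & Paturi, 2001). By the sparsification lemma, it implies the same statement with "every fixed ratio of clauses to variables" in place of "every fixed clause width" (Impagliazzo et al., 2001).

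**Theorem 3.** *Let $k\ge3$, and consider the formula family.*

*(a) For every $\delta\in[0,1]$ there is an exact mechanism with leak $\delta$ and amortised time $q^{O(1)}\min\{\sqrt n,1/\delta\}$. Training takes time $nq^{O(1)}$ on full datasets and $n^2q^{O(1)}$ on the others.*

*(b) Assume randomised SETH, and fix $0<\varepsilon<\theta\le1/2$. No exact mechanism has polynomial training time, leak at most $n^{-\theta}$, and amortised time $O(n^{\theta-\varepsilon})$.*

A *cache problem* assigns a finite set of needed items to each dataset. A policy knows the remaining dataset, and must hold its needed items after training and after each request. Its cost is the number of fetches, including those made in training. Let $R$ be the expected number of distinct items needed while $N$ points are deleted in random order. This is the optimal expected cost with no condition on the leak.

**Theorem 4.** *(a) Every cache problem has a policy with zero leak and expected cost at most $(1+4\sqrt N)R$. (b) There are cache problems with $R=(\log N)^{O(1)}$ on which every policy with zero leak has expected cost $\Omega(\sqrt N)$.*

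## B Proofs

We use two standard facts. First, a sum of independent Bernoulli variables has a log-concave distribution, with a mode within $1$ of its mean (Darroch, 1964). Second, a sum of $t$ signs drawn without replacement from a balanced population has absolute value at least $x$ with probability at most $2e^{-x^2/(2t)}$ (Hoeffding, 1963).

### B.1 Proof of Proposition 1

A stale point was skipped, so it keeps its old label. Its stored value is

$$\big\langle\beta_0,\hat y_u^{(1)}\phi_u/\|\phi_u\|\big\rangle-\sqrt2\|W_0'-W_0\|.$$

The state contains the pool features, these labels and $W_0'$. It therefore identifies the stale points and gives the values of an affine function on an affinely spanning set. This determines the linear part $\beta_0$.

Subtracting the old and new normal equations gives

$$(G_{L\setminus\{z\}}+\lambda I)(\beta_0'-\beta_0)=(\langle\phi_z,\beta_0\rangle-y_z)\,\phi_z .$$

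The left side is now known. The constant feature gives the nonzero scalar on the right, and then $\phi_z$ and $y_z$ follow. ∎

### B.2 The steering lemma

Give each ordinary point an independent uniform time $\xi_z\in[0,1]$. Deleting by increasing time gives the random order.

Fix $h,\sigma>0$ and *offsets* $\sigma_z\in[0,\sigma]$. Draw $s$ uniformly from $[1/4,1/2]$, and put $\varphi_z=(\xi_z-s)/(h+\sigma_z)$. A *steered run* has two parts:

- the *lead-in* deletes the points with $\xi_z\le s$, by increasing $\xi_z$;
- the *push* then deletes those with $0<\varphi_z\le1$, by increasing $\varphi_z$.

A cost may be any nonnegative function of the state, the request and the coins.

**Lemma 5.** *Let a mechanism have leak $\delta$ and expected total cost at most $C$ on the random order. Let $J\ge1$ be an integer, and suppose*

$$2q\sigma\le h\le\tfrac14,\qquad 36q^2N\sigma^2\le\min\{1,hJ\}. \tag{3}$$

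*Then, for every $M>0$,*

$$\Pr[\text{the push costs at least }M]\le \frac{11hC}{M}+4(J-1)\delta+\frac J{n^2}. \tag{4}$$

*Proof.* Write $P$ for the law of the steered run and $Q$ for the law with all offsets zero. Fix $s$ and $j\in\{0,\dots,J-1\}$. Block $j$ consists of the requests with $j/J<\varphi_z\le(j+1)/J$. Let $\chi$ record, for each point, whether it comes before, inside or after this block. Put

$$T_j=\min\{1,(\text{cost of block }j)/M\}.$$

*The laws of $\chi$ are close.* The entries of $\chi$ are independent under both laws. Under $Q$, the three outcomes have probabilities at least $1/4$, exactly $h/J$, and at least $1/4$. Under $P$, these probabilities change by $j\sigma_z/J$, by $\sigma_z/J$ and by $-(j+1)\sigma_z/J$.

So the likelihood ratio is $\Lambda=\prod_z(1+\zeta_z)$. Under $Q$ the $\zeta_z$ are independent, have mean zero, and satisfy

$$|\zeta_z|\le\frac{\sigma}{h}\le\frac1{2q},\qquad \mathbb E_Q\zeta_z^2\le\sigma^2\Big(8+\frac1{hJ}\Big).$$

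Using $1+x\le e^x$, then $e^x\le1+x+x^2$ for $|x|\le1$, and then (3), we get

$$\mathbb E_Q\Lambda^{2q}\le\prod_z\mathbb E_Qe^{2q\zeta_z}\le\exp\Big(4q^2N\sigma^2\Big(8+\frac1{hJ}\Big)\Big)\le e.$$

Hence $\mathbb E_Q[\Lambda\mathbf 1\{\Lambda>e\}]\le e^{2-2q}\le n^{-2}$. Every function $f(\chi)\in[0,1]$ therefore satisfies

$$\mathbb E_Pf\le e\,\mathbb E_Qf+n^{-2}. \tag{5}$$

*The cost is nearly a function of $\chi$.* Under both laws, given $\chi$ and the order of the earlier requests, the block is in uniformly random order.

For $j=0$ the earlier requests are also in uniformly random order under both laws. So $\mathbb E[T_0\mid\chi]$ is the same function under $P$ and $Q$, and (5) gives

$$\mathbb E_PT_0\le e\,\mathbb E_QT_0+n^{-2}.$$

For $j\ge1$, let $f(\chi)$ be the expectation of $T_j$ when the block is run, in uniformly random order, from a freshly trained state. The requests are independent of the mechanism's coins. We may therefore condition on them and apply the definition of leak. This gives $|\mathbb E[T_j\mid\chi]-f(\chi)|\le\delta$ under both laws. With (5),

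$$\mathbb E_PT_j\le e\,\mathbb E_QT_j+(1+e)\delta+n^{-2}.$$

*Summing the blocks.* If the push costs at least $M$, then $\sum_jT_j\ge1$. Under $Q$, the sum $\sum_jT_j$ is at most $1/M$ times the cost of the random order during $(s,s+h]$. Over the choice of $s$, each request lies in this interval with probability at most $4h$. So $\sum_j\mathbb E_QT_j\le4hC/M$ on average over $s$. Since $4e<11$ and $1+e<4$, (4) follows. ∎

The leak was used only to compare expectations of $T_j$ for a fixed list of requests. When the cost is time and $M$ is polynomial, accepting with probability $T_j$ is an efficient test. This justifies the remark on encryption in Section 3.

### B.3 Self-training evaluates the circuit

**Lemma 6.** *On any dataset of either family, let $k$ be at least the depth $l^*$ of the circuit. Then $\hat y^{(k)}_g=y_g$ for every gate, and the last coordinate of $\bar A\beta_k$ is $\eta\tau^{l^*}x_{l^*}$.*

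*Proof.* Take any $y'\in\{-1,0,1\}^U$. Put $x'_0=x_0$, and let $x'_l=\sum y'_g\psi_g$ over layer $l$. Block $l$ of $b(y')/\eta$ is

$$\tau^l\Big(x'_l+\tau\sum_{g\text{ in layer }l+1}y'_g\alpha_g\Big).$$

By (2), a gate $g$ in layer $l$ therefore has

$$\langle\alpha_g+\psi_g,\,b(y')/\eta\rangle=\tau^{l-1}\big(\langle\alpha_g,x'_{l-1}\rangle+\epsilon_g\big),\qquad|\epsilon_g|\le\tau n^6=\tfrac14 .$$

Each system matrix in the pipeline equals $\lambda(I+E)$, with $E\succeq0$ and

$$\|E\|\le\operatorname{tr}E\le\eta^2n^6(1+1/w)/\lambda\le\tau^3.$$

Also $\|(I+E)^{-1}-I\|\le\|E\|$, and both vectors in the inner product have norm at most $n^3$. Inserting $(I+E)^{-1}$ thus changes the inner product by at most $\tau^3n^6\le\tau^{l-1}/4$.

The circuit's scores are nonzero integers. So whenever $x'_{l-1}=x_{l-1}$, the next round labels all of layer $l$ correctly. By induction, layer $l$ is correct in every round $r\ge l$. The last claim is the block formula with $l=l^*$. ∎

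### B.4 Windows with an overshoot

Fix integers $B\ge1$ and $\Delta\ge0$ with $2\Delta<B$. Training draws $\rho$ uniformly from $\{0,\dots,B-1\}$. The *tiles* are the sets $\rho+cB+\{0,\dots,B-1\}$, for $c\in\mathbb Z$.

For a counter $X$ we store one tile, initially the one containing $X$. The *window* is this tile, extended by $\Delta$ on each side. When $X$ leaves the window, we store the tile that now contains it. We call this a *move*.

**Lemma 7.** *(a) After any fixed request sequence, the stored tile contains $X$ except with probability at most $2\Delta/B$. (b) Under the random order, the expected number of moves is at most $1+16mq/(B(\Delta+1))$.*

*Proof.* (a) If $X$ is in the window but not in the stored tile, it is among the first $\Delta$ or last $\Delta$ elements of its own tile. Its position in that tile is uniform.

(b) For the analysis only, let a marker $Y$ start at $X$, and reset it to $X$ whenever $|X-Y|=\Delta+1$. The marker does not depend on $\rho$, and $|X-Y|\le\Delta$ after every request.

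Counters change by unit steps. So at a move, $X$ has exactly $\Delta$ elements of its new tile on one side and $B-1-\Delta\ge\Delta$ on the other. Hence $Y$ lies in the stored tile after every move, and also at the start. The number of moves is therefore at most the number of resets that change the tile of $Y$. Each reset does so with probability $(\Delta+1)/B$.

The $2m$ steps of $X$ are a random arrangement of balanced signs. By Hoeffding's inequality and a union bound, except with probability $1/n$, every $t$ consecutive steps sum to less than $\sqrt{8tq}$ in absolute value. Resets are then at least $(\Delta+1)^2/(8q)$ steps apart, so there are at most $16mq/(\Delta+1)^2$ of them. The exceptional event adds at most $1$ to the expectation. ∎

### B.5 Proof of Theorem 2

The sums $G_U$ and $\sum_U\phi_u$ depend on the signs only through the *summary* $\big(\sum_jo_j,\ \sum_j(1-2j)o_j\big)$. The summary takes at most $n^4$ values.

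*Upper bound.* Use a window with $B=\lfloor S/4\rfloor$ and $\Delta=\lfloor\delta B/3\rfloor$. In a fixed layout, store:

- the two remaining label counts, the summary, $\rho$ and the tile;
- the signs $o_j$ with $j$ in the window;
- the value of $x_1$ at the left end of the window.

This takes at most $2B+O(q)\le S$ bits. It determines $x_1$ throughout the window. The gate labels and the other coordinates of $b(\hat y^{(k)})$ depend only on the counts, by Lemma 6. So the state determines $W_k$.

Only a move needs a visit. Since $\Delta+1\ge\max\{1,\delta B/3\}$, Lemma 7(b) gives the stated cost. The state is a function of the remaining dataset, $\rho$ and the tile. Couple it with fresh training through the same $\rho$. By Lemma 7(a), the two states differ with probability at most $\delta$.

*Lower bound.* Suppose a mechanism makes at most $C$ visits in expectation on every full dataset. Choose the signs uniformly. Give every negative point the offset $\sigma=100S/m$, and every positive point the offset $0$. Put

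$$J=1+\big\lfloor\min\{S,1/\delta\}/40\big\rfloor,\qquad h=36q^2n\sigma^2/J.$$

Then $hJ=O(q^2S^2/n)=o(1)$ and $h/(2q\sigma)=3600qS/J\ge1$. So (3) holds.

Let $Z$ be the change of the counter during the push. Given $s$, it is a shifted sum of independent Bernoulli variables, with mean $100S$. Its probability mass function is therefore nondecreasing on the $102S$ integers from $-2S$ to $100S-1$. Hence

$$\Pr[|Z|\le2S]\le\frac{4S+1}{102S}<0.05.$$

Fix a request sequence with $|Z|>2S$, and fix the coins used during the push. Between the first and last models published in the push, at least $2S$ distinct gates change their label. The request sequence determines which ones; choose $2S$ of them. By Lemma 6, a change of gate $j$ moves the last coordinate of $\bar A\beta_k$ by $2\eta\tau o_j$ times the step of the counter. So the published models and the summary determine these $2S$ signs.

If the push makes no visit, its published models are a function of the state after the lead-in. The $2S$ signs then lie in a fixed set of size at most $2^Sn^4$. This has probability at most $2^{4q-S}=o(1)$.

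The push thus makes a visit with probability at least $0.9$. Apply Lemma 5 with $M=1$, and average over the signs:

$$0.9\le11hC+0.1+o(1).$$

Therefore

$$C=\Omega(1/h)=\Omega\!\left(\frac{n\min\{S,1/\delta\}}{q^2S^2}\right).$$

Finally, $\min\{S,1/\delta\}/S^2\ge1/(S+\delta S^2)$. ∎

### B.6 Proof of Theorem 3(a)

By Lemma 6, the final pseudo-labels depend only on the vector of cells of the counters. *Evaluating* a cell vector means computing $\sum_gy_g\phi_g$ for it, which takes time $nq^{O(1)}$. Given that sum, the label counts, $G_U$ and $\sum_U\phi_u$, an exact linear solve gives $W_k$ in time $q^{O(1)}$.

*The mechanism.* Keep a window for each counter, with independent shifts and

$$B=\lfloor\omega/(20a)\rfloor,\qquad \Delta=\lfloor\delta B/(3a)\rfloor.$$

A window meets one cell or two. Call it *split* in the second case.

If at most $q$ windows are split, keep a table of the evaluations of all cell vectors that meet the product of the windows. Otherwise keep no table, and evaluate at each request. At every move, erase the table and rebuild it by this rule. Use a fixed memory layout, and erase all scratch space. Erasing costs no more than the earlier writing did.

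*Leak and training.* The state is a function of the remaining dataset, the shifts and the stored tiles. By Lemma 7(a) and a union bound, the leak is at most $2a\Delta/B\le\delta$. A table has at most $2^q=n$ entries. On a full dataset all counters are zero, so it has one entry. This gives the training times.

*Few windows are split.* A split window's counter is within distance $2B$ of a boundary. At a fixed time, a counter is a difference of two independent, identically distributed binomial variables. Its probability mass function is thus symmetric and nonincreasing in $|x|$.

For $j\ge0$, compare the $4B$ integers near the boundary $(j+\frac12)\omega$ with the integers in $(j\omega,j\omega+\omega/4]$. Each of the latter is at least as likely as each of the former. Summing over $j$ and both signs, the counter is near a boundary with probability at most $4B/\lfloor\omega/4\rfloor\le1/a$.

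Now condition on the times and the shift of counter $i$. These determine when it changes and when its window moves. The other counters remain independent. So at each request to counter $i$, the number $V$ of split windows satisfies

$$\mathbb E\,8^V\le8(1+7/a)^a\le8e^7.$$

A move therefore costs $O(1)$ evaluations in expectation. A request finds $V>q$ with probability $O(n^{-3})$.

By Lemma 7(b), the expected total number of evaluations is

$$O\!\left(a+\frac{amq}{B(\Delta+1)}\right)=q^{O(1)}\min\{\sqrt n,1/\delta\}. \tag{6}$$

Each takes time $nq^{O(1)}$, and there are $N\ge n/2$ requests. This gives the amortised time. ∎

### B.7 Aiming at a key

In the formula family, take $4\le J\le\sqrt n$, $h=1/J$ and $\sigma=2\omega/m$. Let $X_i$ be the counters after the lead-in.

To *aim* at a key $\kappa^*$, draw each $t_i$ uniformly from the $\omega$ numbers in $\{0,\dots,2\omega-1\}$ that satisfy $\kappa(X_i+t_i)=\kappa_i^*$. Give the negative points of counter $i$ the offset $t_i/m$. Give all positive points the offset $0$.

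**Lemma 8.** *Let $\kappa^*$ be uniform and independent of the times, of $s$ and of the mechanism's coins. Then the aimed push satisfies (4). It ends at the key $\kappa^*$ except with probability $q^{O(1)}J^{-1/3}$.*

*Proof.* Given the times and $s$, the $t_i$ are independent and uniform on $\{0,\dots,2\omega-1\}$. So the offsets are independent of the times and of $s$. We have $hJ=1$ and $\sigma\le8/(q^2\sqrt n)$, so (3) holds. Apply Lemma 5 for each value of the offsets, and average.

Given $s$ and the offsets, the change of counter $i$ has mean $t_i$ and variance at most $m(2h+\sigma)\le3m/J$. Put $x=\omega J^{-1/3}$, which is at least $1$. By Chebyshev's inequality, the change differs from $t_i$ by $x$ or more with probability at most

$$\frac{3m}{Jx^2}=q^{O(1)}J^{-1/3}.$$

The point $X_i+t_i$ is uniform modulo $2\omega$. It is within $x$ of a boundary with probability $O(J^{-1/3})$. If neither event occurs, the counter ends in the intended cell. A union bound over $i$ finishes the proof. ∎

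### B.8 Proof of Theorem 3(b)

Suppose such a mechanism exists. Decreasing $\theta$ and $\varepsilon$ slightly, we may take both to be rational. Choose an integer $c\ge2$ such that training takes time $O(n^c)$. The expected total time of the random order is $C=O(n^{1+\theta-\varepsilon})$.

Take a CNF formula with $v$ variables and $O(v)$ clauses. Put $q=\lceil v/(c+1)\rceil$ and $n=2^q$. Use $q$ of the variables as $\gamma$, and the other $v-q$ as the first bits of the key. For large $v$, the numbers of variables and clauses are both at most $q^2$. So the formula defines a full dataset in the family. Put

$$J=\lceil n^{\theta-\varepsilon/3}\rceil,\qquad M=\lceil n^{1-\varepsilon/3}\rceil .$$

*The algorithm.* Build the dataset and train. Draw the times and $s$, and run the lead-in once. Then do the following for each of the $2^{v-q}$ assignments to the key variables.

1. Fill the unused key bits at random, and aim a push at the resulting key.
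2. Run the mechanism on this push for at most $M$ steps, logging its writes.
3. If it finishes at the intended key, read from its last model whether the assignment has a satisfying completion. This uses Lemma 6 and (1), since $\bar A$ is known from the counts.
4. Otherwise, decide the same question by trying all $n$ values of $\gamma$.
5. Undo the logged writes.

The answer is always correct, because the mechanism is exact.

*Running time.* Averaged over the assignments, the target key is uniform. By Lemma 8, step 4 is needed with average probability at most

$$\frac{11C}{JM}+4Jn^{-\theta}+\frac J{n^2}+q^{O(1)}J^{-1/3}\le q^{O(1)}n^{-2\varepsilon/9}.$$

Here the first three terms are $O(n^{-\varepsilon/3})$, and the last is bounded using $J\ge n^{2\varepsilon/3}$.

A push has at most $N(h+\sigma)\le2n/J$ requests in expectation. If the times are sorted once for each counter and label, a push can be listed in time $q^{O(1)}$ per request. So the average expected time per assignment is $O(n^{1-\varepsilon/5})$. The total expected time is

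$$O(n^c)+O(2^{v-q}n^{1-\varepsilon/5})=O(2^{(1-\varepsilon')v}),\qquad\varepsilon'=\frac{\varepsilon}{5(c+1)}.$$

It suffices to sample the random numbers to $O(q)$ bits. This changes the lead-in, or any given push, with probability at most $n^{-2}$. A changed push costs at most $nq^{O(1)}$, and a changed lead-in may be counted as an error.

Stopping at a large constant times the bound above gives a bounded-error algorithm. Since $\varepsilon'$ does not depend on the ratio of clauses to variables, this contradicts SETH. ∎

### B.9 Proof of Theorem 4

(a) For an item $\iota$ and a dataset $D'$, consider deleting the remaining deletable points of $D'$ in random order. Let $\pi_\iota(D')$ be the probability that $\iota$ is needed at $D'$ or at some later step.

Training draws a threshold $\vartheta$ uniformly from $[1/2,1]$. The cache holds exactly the items with $\pi_\iota(D')\ge\vartheta$. An item needed now has $\pi_\iota(D')=1$, so the policy is valid. The state depends only on $D'$ and $\vartheta$, so the leak is zero.

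Fix an item, and let $p_t$ be its value of $\pi_\iota$ after $t$ deletions. The chance that it is needed from step $t+1$ onwards is at most the chance that it is needed from step $t$ onwards. So $(p_t)$ is a supermartingale in $[0,1]$. For $H(x)=2x-x^2$ we have

$$H(p_{t+1})=H(p_t)+2(1-p_t)(p_{t+1}-p_t)-(p_{t+1}-p_t)^2.$$

The middle term has nonpositive expectation. Summing over $t$ gives the first bound below, and Markov's inequality gives the second:

$$\mathbb E\sum_{t<N}(p_{t+1}-p_t)^2\le2p_0,\qquad \mathbb E\sum_{t<N}\mathbf 1\{p_{t+1}\ge\tfrac12\}\le2Np_0.$$

The item is fetched in training with probability at most $p_0$. It is fetched at step $t+1$ exactly when $p_t<\vartheta\le p_{t+1}$. Given the order, this has probability at most

$$2|p_{t+1}-p_t|\,\mathbf 1\{p_{t+1}\ge\tfrac12\}.$$

By Cauchy–Schwarz, its expected number of fetches is at most

$$p_0+2\sqrt{2p_0\cdot2Np_0}=(1+4\sqrt N)\,p_0.$$

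The values $p_0$ sum to $R$ over all items.

(b) Use the labelled points of the formula family. Let the items be the cell vectors, and let each dataset need its own cell vector. The mechanism of Appendix B.6 evaluates every cell vector it meets, so (6) with $\delta=1$ gives $R=q^{O(1)}$.

Take a policy with zero leak and expected cost $C$. We may assume $C\le n$. After the lead-in it holds at most $n$ items in expectation.

Aim a push at an independent uniform key, with $J=\lfloor\sqrt n\rfloor$. Some held item has this key with probability at most $n2^{-q^2}=o(1)$. By Lemma 8, the push reaches the key with probability $1-o(1)$. So it makes a fetch with probability $1-o(1)$.

Now (4), with $M=1$ and $\delta=0$, gives $1-o(1)\le11C/J$. Hence $C=\Omega(\sqrt N)$. ∎

## C Novelty audit

| Result | Borrowed | Added here |
|---|---|---|
| Proposition 1 | Bhattacharjee et al. note that their margins depend on history. Bertran et al. (2024) recover a record from two ridge models. | One snapshot of the margins supplies the old model. |
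| Lemma 5 | Lifted Markov chains gain a square root by adding direction to a walk while keeping its marginals (Chen et al., 1999; Diaconis et al., 2000). Bender et al. (2022) use history independence to prove a lower bound. | The transfer from random to steered deletions, with its dependence on the leak. |
| Lemma 7 | Randomly shifted grids (Kalai & Vempala, 2005; Ginart et al., 2019), and windows around a random walk (Munro & Paterson, 1980). | The trade-off between overshoot and leak. |
| Theorems 2 and 3 | Counting arguments, and the splitting of a formula's variables (Williams, 2005). | Matching bounds across the range of leaks. |
| Theorem 4 | A random threshold followed by Cauchy–Schwarz, as in proofs of Cheeger's inequality. | The policy based on future need, and its optimality. |
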